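# Agnostic Binary Classification with Pairwise Confidence Comparisons: The Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

*Pairwise comparison (Pcomp) classification* asks for a binary classifier when each training example is an unlabeled pair, ordered by which member is more likely to be positive. Its existing guarantees assume that two members of the same class are ordered by a fair coin. A labeler who really compares confidences does not behave this way. We give a distribution-free solution that needs only that comparisons do not contradict labels. For any class of VC dimension $d$ with best risk $\mathrm{OPT}$, the class prior and $\widetilde O(d/\varepsilon^2)$ random comparisons suffice to find a randomized classifier from the class with risk at most $3\,\mathrm{OPT}+\varepsilon$. The factor $3$ is optimal for proper learners, and the sample size is optimal up to a logarithm, even for noise-free comparisons. Against classifiers with a prescribed positive rate, an improper learner attains the factor $2$, which is also optimal. We then obtain a constant factor from polynomially many calls to ordinary *empirical risk minimization*. In contrast, every learner that sees only unpaired samples of winners and losers can be forced to have risk $\Omega(\sqrt{\mathrm{OPT}})$.

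## 1. Introduction

Labels can be hard to obtain when they are sensitive or when classes overlap. Feng et al. (2021) proposed to replace them with *pairwise confidence comparisons*, observing that labelers who disagree about a decision threshold may still agree about which of two instances is more likely to be positive.

To derive an *unbiased risk estimator* (URE), they modeled the labeler as accepting every random ordered pair except those labeled (negative, positive). The order within a class is then uniformly random. Winners and losers become two mixtures of the class-conditional distributions, and the risk is recovered by inverting a $2\times2$ matrix. For real confidence comparisons this calculation fails, because a clearly positive instance wins more often than a borderline one. The motivating question therefore remains: *how good a classifier can be learned from random confidence comparisons?*

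We answer it for arbitrary distributions and arbitrary VC classes. The risk of a classifier is no longer identifiable, so we do not estimate it. Instead, we compare two classifiers on the pairs that they order in opposite ways, and solve the resulting zero-sum game. This gives the following results.

- We attain risk $3\,\mathrm{OPT}+\widetilde O(\sqrt{d/n})$ from $n$ comparisons, without any margin, realizability or transitivity assumption (Theorem 1). The guarantee extends to multi-class classification and uncoupled regression (Corollary 1).
- An improper learner attains the factor $2$ against classifiers with a prescribed positive rate, without knowing the class prior (Theorem 2).
- A reweighting scheme reduces the problem to supervised *empirical risk minimization* (ERM), with a constant factor and the same rate (Theorem 3).
- The factors $3$ and $2$ are optimal, and so is the rate up to a logarithm (Theorem 4). Unpaired samples admit no constant factor (Theorem 5).

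## 2. Preliminaries

Xu et al. (2017) and Kane et al. (2017) learn classifiers from comparisons, but they choose the pairs adaptively and also query labels. Ailon and Mohri (2008) can evaluate a preference function on any pair they choose. Our learner receives independent random pairs and no labels. Later analyses of Pcomp classification retain the original generation process (Chiang and Sugiyama, 2023; Futami and Ishida, 2026) or add supervision, such as numerical confidence differences (Wang et al., 2023) or similarity labels (Tate et al., 2026). We know of no earlier constant-factor guarantee in our setting.

**Binary Classification.** Labels lie in $\{0,1\}$. Let $P$ be the distribution of instances on $\mathcal X$, and write $Pf=\mathbb E f(x)$. Sets are identified with their indicators, and the usual measurability conditions are assumed. Let $\eta(x)=\Pr(y=1\mid x)$ be the *confidence* and $\pi_+=P\eta$ the *class prior*. A classifier $f:\mathcal X\to[0,1]$ predicts $1$ with probability $f(x)$, and its risk is
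$$R(f)=P[f(1-\eta)+(1-f)\eta].$$
Let $\mathcal H$ be a class of binary classifiers with VC dimension at most $d\ge1$, and let $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. A learner is *proper* if it outputs a distribution over $\mathcal H$, called a *lottery*. The expected risk of a lottery equals the risk of its mean.

**Pcomp Classification.** Under their generation process, Feng et al. (2021) obtain a consistent learner, that is, the factor $1$. Their objectives separate the pairs into a set of winners and a set of losers. Section 5 shows that for true confidence comparisons the factor $1$ is impossible, and that the pairing is essential.

**Tournaments and Lotteries.** Pairwise tests between hypotheses go back to Yatracos (1985) in density estimation. There, Bousquet et al. (2019) showed that the optimal proper and improper factors are $3$ and $2$. We borrow their general use of minimax duality and of birthday arguments. The equilibrium of an antisymmetric comparison game is a *maximal lottery* (Fishburn, 1984). Such lotteries have metric distortion $3$ (Charikar et al., 2024) and optimal distortion in preference alignment, where they outperform average win rates (Gölz et al., 2025). In those two settings the data compare the candidates themselves. Here the data compare instances, so a game between classifiers has to be constructed.

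## 3. Data Generation Process

Two instances $x,x'$ are drawn independently from $P$. The labeler declares $x$ the winner with an unknown probability $K(x,x')=1-K(x',x)$. We observe $n\ge d$ independent pairs $(x_i,x_i')$, stored with the winner first. We call the labeler *compatible* if
$$K(x,x')\ge\eta(x)-\eta(x')\qquad\text{for all }x,x'.\tag{1}$$
This condition isolates the premise of Feng et al. that one label pattern cannot occur.

**Lemma 1.** *The labeler is compatible if and only if, for every $x,x'$, the outcome can be coupled with labels of means $\eta(x),\eta(x')$ so that a negative instance never beats a positive one.*

See Appendix A for the proof. The following labelers, and all their mixtures, are compatible.

- *Noise-free labelers* prefer the larger value of a score $s(x)$ and break ties by a fair coin, where $\eta$ is a nondecreasing function of $s$. The case $s=\eta$ is true confidence comparison.
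- *Label-based labelers* see independent labels, prefer positive to negative, and use any rule when the labels agree. Here $K\ge\eta(x)(1-\eta(x'))$.
- *Bradley–Terry labelers* whose score is the log-odds of $\eta$ satisfy the same inequality.

The second item includes the process of Feng et al. when wrongly ordered pairs are reversed, as they suggest. Their density describes the variant that discards these pairs, to which their own estimator applies. To allow arbitrary labelers, we define the *incompatibility*
$$\iota=\iint\big(\eta(x)-\eta(x')-K(x,x')\big)_+\,dP(x)\,dP(x').$$

Our methods use the empirical distribution $\widehat P$ of the $2n$ instances, together with the antisymmetric *margin* and its estimate
$$M(f,g)=\iint(2K(x,x')-1)f(x)g(x')\,dP(x)\,dP(x'),$$
$$\widehat M(f,g)=\frac1{2n}\sum_{i=1}^n\big(f(x_i)g(x_i')-f(x_i')g(x_i)\big).$$
Fix $\delta\in(0,1)$ and put
$$\zeta=\sqrt{\frac{32d\log(8n/d)+8\log(8/\delta)}{n}}.$$

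**Lemma 2.** *With probability at least $1-\delta$, all sets $A,B$ of the form $h(1-g)$, with $h,g\in\mathcal H\cup\{0,1\}$, satisfy*
$$|\widehat PA-PA|\le\zeta,\qquad|\widehat M(A,B)-M(A,B)|\le\zeta\sqrt{PA\cdot PB}+\zeta^2.$$

See Appendix B for the proof.

## 4. The Proposed Methods

### 4.1. Lottery Pcomp Classification

For binary classifiers $h,g$, let
$$A=\{h=1,g=0\},\quad B=\{h=0,g=1\},\quad\alpha=PA,\quad\beta=PB,\quad m=\max(\alpha,\beta).$$
If $h$ is much worse than $g$, we expect $A$ to be mostly negative and $B$ mostly positive, so that $A$ loses to $B$. This test is weak when one set is much smaller than the other. In that case the classifiers have different positive rates, and the class prior helps to choose between them. To combine the two tests, set
$$t=\frac{\alpha-\beta}{m},\qquad v=\frac{M(A,B)}m,\qquad S(h,g)=(2+|t|)\,v-t\,(Ph+Pg-2\pi_+),$$
with $t=v=0$ if $m=0$.

**Lemma 3.** *For all binary $h,g$, we have $S(h,g)=-S(g,h)$ and*
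$$R(h)\le3R(g)-S(h,g)+6\sqrt\iota.$$

See Appendix C for the proof. The lemma bounds an unidentifiable quantity by an observable, antisymmetric payoff. Given an estimate $\widehat\pi_+$ of the prior, define
$$\widehat m=\max(\widehat PA,\widehat PB)+2\zeta,\qquad\widehat t=\frac{\widehat PA-\widehat PB}{\widehat m},\qquad\widehat v(h,g)=\frac{\widehat M(A,B)}{\widehat m},$$
$$\widehat S(h,g)=(2+|\widehat t|)\,\widehat v(h,g)-\widehat t\,(\widehat Ph+\widehat Pg-2\widehat\pi_+).$$
This payoff depends only on the values of $h,g$ on the sample, so it defines a finite antisymmetric game. Such a game has value zero. Hence a linear program yields a finitely supported lottery $\lambda$ with
$$\mathbb E_{h\sim\lambda}\widehat S(h,g)\ge0\qquad\text{for all }g\in\mathcal H.\tag2$$
Let $\widehat f_{\rm lot}$ be its mean.

**Theorem 1.** *For every distribution and every labeler, with probability at least $1-\delta$,*
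$$R(\widehat f_{\rm lot})\le3\,\mathrm{OPT}+29\zeta+2|\widehat\pi_+-\pi_+|+6\sqrt\iota.$$
*In particular, for a compatible labeler and a known prior, $O\big((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ comparisons give risk at most $3\,\mathrm{OPT}+\varepsilon$.*

See Appendix D for the proof. For $N$ previously trained models, the game has size $N\times N$ and we may take $d=\lceil\log_2N\rceil$. The theorem then gives model selection without validation labels.

**Beyond Binary Labels.** Sums of antisymmetric payoffs are antisymmetric, so the guarantee passes to any loss that is a sum of binary losses.

**Corollary 1.** *Let $\ell(y,y')=\sum_{j=1}^L\gamma_j|\phi_j(y)-\phi_j(y')|$, with binary $\phi_j$ and $\gamma_j\ge0$. Let $\mathcal F$ be a class of predictors such that each $\phi_j\circ\mathcal F$ has VC dimension at most $d$. For each $j$, suppose we know the prior of $\phi_j(y)$ and have $n$ comparisons compatible with it. The same comparisons may serve several $j$. With probability at least $1-L\delta$, we can find a lottery over $\mathcal F$ with expected loss at most*
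$$3\inf_{f\in\mathcal F}\mathbb E\,\ell(f(x),y)+29\zeta\sum\nolimits_j\gamma_j.$$

This is also proved in Appendix D. Taking $\phi_j(y)=\mathbb I[y=j]$ and $\gamma_j=1/2$ gives the multi-class zero-one loss with one-versus-all comparisons, which Feng et al. proposed as future work.

For targets and predictions in $[0,1]$, take $L=n$, $\phi_j(y)=\mathbb I[y\ge j/n]$ and $\gamma_j=1/n$. This loss is within $1/n$ of the absolute loss, and comparisons of realized targets are compatible for every $j$. Uncoupled regression therefore admits the factor $3$ over every class of finite pseudo-dimension. Xu et al. (2019) introduced that problem and showed that its regression function is not identifiable.

### 4.2. Improper Pcomp Classification

Sometimes the benchmark must accept a prescribed fraction $q$ of instances, because of a budget or because it should match the prior. A learner that may leave $\mathcal H$ can then do better.

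For $y\in[0,1]^{2n}$, indexed by sample positions, let $\widehat R(f,y)=\widehat P[f(1-y)+(1-f)y]$. Call $(g,y)$, with $g\in\mathcal H$, *plausible* if for all $h\in\mathcal H$,
$$\widehat P\big[|h-g|(1-4|g-y|)\big]\le|\widehat Ph-\widehat Pg|-2\widehat v(h,g)+16\zeta.\tag3$$
Let $G(z)=\min\{1,\max\{0,2z-1/2\}\}$. Choose $\widehat f_{\rm imp}$ in the convex hull of $\{G\circ p:p\in\operatorname{conv}\mathcal H\}$ to minimize
$$\max_{(g,y)\text{ plausible}}\Big\{\widehat R(f,y)-2\widehat R(g,y)-2|\widehat Pg-q|\Big\}.\tag4$$
If no pair is plausible, output any classifier.

**Theorem 2.** *For a compatible labeler and any fixed $q\in[0,1]$, with probability at least $1-3\delta$,*
$$R(\widehat f_{\rm imp})\le2\inf_{h\in\mathcal H}\big\{R(h)+|Ph-q|\big\}+22\zeta.$$

See Appendix E for the proof.

### 4.3. Reweighted Pcomp Classification

The games above can have exponentially many strategies in $d$. We now access $\mathcal H$ only through a supervised ERM oracle. Given real weights $c$ on the sample, it returns a maximizer of $\widehat P[ch]$ over $\mathcal H$. This is weighted classification with labels $\mathbb I[c>0]$ and weights $|c|$.

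The idea is to weight each win by the current model's uncertainty about the *opponent*. It is related in spirit to localization in active learning (Awasthi et al., 2017), and it rests on the following inequality.

**Lemma 4.** *Let the labeler be compatible. Let $p:\mathcal X\to[0,1]$, $w=p(1-p)$ and $\omega=Pw>0$. Every binary $g$ satisfies*
$$\frac{M(g-p,w)}{2\omega}\ge\frac\omega4-P\big[|g-p|\,|g-\eta|\big]-\frac{|Pg-Pp|}2.$$

See Appendix F for the proof. For $p\in\operatorname{conv}\mathcal H$, put $\widehat\omega=\widehat Pw+2\zeta$ and $\sigma=\operatorname{sign}(\widehat Pp-\pi_+)$. Give the winner and the loser of the $i$th pair the weights
$$c_p(x_i)=\frac{4w(x_i')}{\widehat\omega}+1-2p(x_i)-4\sigma,\qquad c_p(x_i')=-\frac{4w(x_i)}{\widehat\omega}+1-2p(x_i')-4\sigma.$$
We apply online gradient ascent (Zinkevich, 2003), with projections approximated by the method of Frank and Wolfe (1956). Let $\Gamma=6/\sqrt\zeta$ and $T=\lceil144/\zeta^3\rceil$, and start from any $p_1\in\mathcal H$. For $k=1,\dots,T$:

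1. On the sample, set $z=p_k+c_{p_k}/(\Gamma\sqrt T)$. Initialize $r=p_k$.
2. Call the oracle with weights $z-r$, obtaining $h$. If $\widehat P[(z-r)(h-r)]>1/T$, replace $r$ by $r+(h-r)/T$ and repeat this step.
3. Set $p_{k+1}=r$.

The output is $\widehat f_{\rm rw}=T^{-1}\sum_{k=1}^Tp_k\in\operatorname{conv}\mathcal H$.

**Theorem 3.** *The algorithm makes at most $T(T+1)$ oracle calls. For a compatible labeler, with probability at least $1-\delta$,*
$$R(\widehat f_{\rm rw})\le16\,\mathrm{OPT}+65\zeta.$$

See Appendix G for the proof. Thus $\widetilde O(d/\varepsilon^2)$ comparisons and $O(\varepsilon^{-6})$ oracle calls give risk $16\,\mathrm{OPT}+\varepsilon$.

## 5. Lower Bounds

Throughout this section $\pi_+=1/2$ is known to the learner, and expectations are over the sample and the learner's randomness.

**Theorem 4.**

*(a) For every $0\le c<3$, there are a finite class of VC dimension $1$ and an $\varepsilon>0$ with the following property. For every $n$ and every proper learner, some noise-free problem has $\mathbb ER(\widehat f)\ge c\,\mathrm{OPT}+\varepsilon$.*

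*(b) For $0\le c<2$, the same holds for all learners. With compatible labelers, it holds even when every $h\in\mathcal H$ has $Ph=\pi_+$.*

*(c) For every $d$, there is a class of VC dimension $d$ such that, for every $n\ge d$ and every learner, some noise-free problem has $\mathrm{OPT}=0$ and $\mathbb ER(\widehat f)\ge\frac18\sqrt{d/n}$.*

Call a learner *pointwise* if its input consists of $n$ draws from the distribution of winners and $n$ independent draws from the distribution of losers. This is the form of data to which Feng et al. reduce the problem.

**Theorem 5.** *There are a class of two classifiers and arbitrarily small $\nu>0$ with the following property. For every $n$ and every pointwise learner, some noise-free problem has $\mathrm{OPT}=\nu$ and $\mathbb ER(\widehat f)\ge\frac23\sqrt\nu$.*

See Appendix H for both proofs. It also shows that the score can be taken to be $\eta$ itself, at the cost of an arbitrarily small change in all risks.

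## 6. Conclusion and Future Work

Random confidence comparisons and the class prior suffice to compete with any VC class on any distribution. For proper learners, the price of having no labels is exactly a factor of $3$. Keeping only the distributions of winners and losers makes this price unbounded.

Three questions remain open. For improper learners against an unrestricted benchmark, we only locate the optimal factor in $[2,3]$. We do not know whether polynomially many ERM calls can attain the factor $3$. Finally, our upper and lower bounds on the sample size differ by a factor of $\log(1/\varepsilon)$.

## A. Proof of Lemma 1

Under such a coupling, $K(x,x')\ge\Pr(y=1,y'=0)\ge\eta(x)-\eta(x')$.

Conversely, assume (1), and suppose $\eta(x)\ge\eta(x')$. Draw $U$ uniformly from $[0,1]$, and put $y=\mathbb I[U\le\eta(x)]$ and $y'=\mathbb I[U\le\eta(x')]$. Then $y\ge y'$, and $\Pr(y>y')\le K(x,x')$. Let $x$ win on an event of probability $K(x,x')$ that contains $\{y>y'\}$. ∎

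## B. Proof of Lemma 2

We use the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\Pi$, and let $\widehat Q$ be the empirical measure of $n$ independent draws from $Q$. With probability at least $1-\delta$, every set $C$ in the class satisfies
$$QC-\widehat QC\le\xi\sqrt{QC},\qquad\widehat QC-QC\le\xi\sqrt{\widehat QC},\qquad\text{where }\xi^2=\frac4n\log\frac{8\Pi(2n)}\delta.$$
These imply $|\widehat QC-QC|\le\min\{\xi,\ \xi\sqrt{QC}+\xi^2\}$.

Apply this to the rectangles $A\times B$ and the law $Q=2K\cdot(P\otimes P)$ of an observed pair. By Sauer's lemma,
$$\Pi(2n)\le\big((2en/d)^d+2\big)^4\le(8n/d)^{4d},$$
so $2\xi^2\le\zeta^2$. We have $Q(A\times B)\le2\,PA\cdot PB$, and
$$PA=\tfrac12\big(Q(A\times\mathcal X)+Q(\mathcal X\times A)\big),\qquad M(A,B)=\tfrac12\big(Q(A\times B)-Q(B\times A)\big).$$
The same identities hold for the empirical quantities, and both claims follow. ∎

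## C. Proof of Lemma 3

Exchanging $h$ and $g$ negates $t$ and $v$, which gives antisymmetry. We prove that for every $s\in[-1,1]$,
$$R(h)-3R(g)\le-(2+|t|)v+s(Ph+Pg-2\pi_+)+2m|s-t|+6\sqrt\iota.\tag5$$
The lemma is the case $s=t$. Let $a=P[\eta A]\in[0,\alpha]$ and $b=P[(1-\eta)B]\in[0,\beta]$ be the errors of $g$ on $A$ and $B$. Then
$$R(h)-R(g)=\alpha+\beta-2a-2b.$$

*Using the prior.* Let $F_+=P[g(1-\eta)]\ge b$ and $F_-=P[(1-g)\eta]\ge a$. Since $R(g)=F_++F_-$ and $Pg-\pi_+=F_+-F_-$,
$$R(g)+s(Pg-\pi_+)\ge(1-s)a+(1+s)b.$$
Together with $Ph-Pg=\alpha-\beta$, this gives
$$R(h)-3R(g)\le\alpha+\beta-(4-2s)a-(4+2s)b-s(\alpha-\beta)+s(Ph+Pg-2\pi_+).\tag6$$
If $m=0$, this proves (5). Assume from now on that $m>0$, and let $\mu=\min(\alpha,\beta)$. Note that $|v|\le\alpha\beta/m=\mu$.

*Using the comparisons.* Integrate $K(x',x)$ over $x\in A$ and $x'\in B$. The definition of $\iota$ gives
$$\tfrac12\big(\alpha\beta-M(A,B)\big)\ge\alpha(\beta-b)-\beta a-\iota.$$
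Thus $(\beta a+\alpha b)/m\ge(\mu+v)/2-\iota/m$. The left side is also nonnegative, hence at least $(\mu+v)/2-m$. Since $\min(\iota/m,m)\le\sqrt\iota$,
$$\frac{\beta a+\alpha b}m\ge\frac{\mu+v}2-\sqrt\iota.\tag7$$

*Combining the two.* We claim that
$$(4-2t)a+(4+2t)b\ge(4+2|t|)\frac{\beta a+\alpha b}m.$$
If $\alpha\ge\beta$, then $\alpha/m=1$ and $\beta/m=1-t$, and the claim follows from $(4+2t)(1-t)\le4-2t$. The other case is symmetric. Also, $\mu=m(1-|t|)$ gives $(2+|t|)\mu=\alpha+\beta-t(\alpha-\beta)$. By (7),
$$\alpha+\beta-(4-2t)a-(4+2t)b-t(\alpha-\beta)\le-(2+|t|)v+6\sqrt\iota.$$
Replacing $t$ by $s$ on the left adds $(s-t)\big((2a-\alpha)-(2b-\beta)\big)$, which is at most $2m|s-t|$. Substituting into (6) proves (5). ∎

## D. Proofs of Theorem 1 and Corollary 1

Work on the event of Lemma 2. For all $h,g\in\mathcal H$ we have $m+\zeta\le\widehat m\le m+3\zeta$ and $|\widehat t|\le1$. Hence
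$$m|\widehat t-t|\le|m-\widehat m|+|\widehat m\widehat t-mt|\le5\zeta.$$
Since $M(A,B)=mv$ and $|v|\le m$,
$$|\widehat v-v|\le\frac{|\widehat M(A,B)-M(A,B)|+|v|(\widehat m-m)}{\widehat m}\le\frac{\zeta(m+\zeta)+3\zeta m}{\widehat m}\le4\zeta.\tag8$$
Therefore $|(2+|\widehat t|)\widehat v-(2+|t|)v|\le12\zeta+5\zeta=17\zeta$.

Apply (5) with $s=\widehat t$. The term $2m|s-t|$ is at most $10\zeta$. Replacing $Ph+Pg-2\pi_+$ by its estimate costs at most $2\zeta+2|\widehat\pi_+-\pi_+|$. So for all $h,g\in\mathcal H$,
$$R(h)\le3R(g)-\widehat S(h,g)+29\zeta+2|\widehat\pi_+-\pi_+|+6\sqrt\iota.\tag9$$
Average over $h\sim\lambda$, use (2), and take the infimum over $g$. This proves Theorem 1.

For Corollary 1, a union bound gives (9) for all $L$ binary problems. Multiply the $j$th inequality by $\gamma_j$ and sum. The payoff $\sum_j\gamma_j\widehat S_j(\phi_j\circ f,\phi_j\circ f')$ defines a finite antisymmetric game on $\mathcal F$. Averaging over its equilibrium lottery gives the result. ∎

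## E. Proof of Theorem 2

*Step 1: the minimum of (4) is at most $16\zeta$.* Take any finitely supported distribution over plausible pairs, and draw $(g,y)$ and $(g',y')$ independently from it. Write $e=|g-y|$ and $e'=|g'-y'|$. Apply (3) to the first pair with $h=g'$ and to the second with $h=g$. The terms in $\widehat v$ cancel when we add, so
$$\widehat PZ\le2\,\mathbb E|\widehat Pg-q|+16\zeta,\qquad\text{where }Z=\mathbb E\big[|g-g'|(1-2e-2e')\big].\tag{10}$$

At one sample position, put $p=\mathbb Eg$, $E_1=\mathbb E[ge]\in[0,p]$ and $E_0=\mathbb E[(1-g)e]\in[0,1-p]$. Then
$$\mathbb Ey=p-E_1+E_0,\qquad Z=2p(1-p)-4(1-p)E_1-4pE_0.$$
For $f=G(p)$, expansion gives
$$2\,\mathbb Ee+Z-\big(f+(1-2f)\mathbb Ey\big)=(1-2p)(p-f)+(1-4p+2f)(E_0-E_1).$$
The right side is nonnegative in all three cases:

- If $1/4\le p\le3/4$, it equals $(1-2p)^2/2$.
- If $p<1/4$, it is at least $(1-2p)p-(1-4p)p=2p^2$.
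- If $p>3/4$, it is likewise at least $2(1-p)^2$.

Average over sample positions and use (10). The expression in braces in (4), evaluated at $f=G\circ p$, then has expectation at most $16\zeta$.

That expression is affine in $f$, and affine in $y$ for fixed $g$. There are finitely many restrictions of $g$ to the sample, and for each the plausible $y$ form a polytope. The maximizing player thus needs only finitely many strategies. The minimizing player has a compact convex set of sample vectors. The minimax theorem completes this step.

*Step 2: uniform deviations.* Let $\psi(x,z)\in[0,1]$ be $2$-Lipschitz in $z$. The measure $\widehat P$ ignores the order within pairs, so it is the empirical measure of $2n$ independent draws. We use the standard Rademacher bound, with contraction, invariance under convex hulls, and the lemmas of Massart and Sauer (Shalev-Shwartz and Ben-David, 2014, Chapters 6 and 26). With probability at least $1-\delta$,
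$$\sup_{p\in\operatorname{conv}\mathcal H}\big|(\widehat P-P)\psi(\cdot,p(\cdot))\big|\le4\sqrt{\frac{d\log(8n/d)}n}+\sqrt{\frac{\log(2/\delta)}{4n}}\le\zeta.$$
Fix $g$ within $\zeta/2$ of the infimum in the theorem. Apply this bound to
$$\psi_1(x,z)=|z-g(x)|\,|g(x)-\eta(x)|,\qquad\psi_2(x,z)=G(z)(1-\eta(x))+(1-G(z))\eta(x).$$
These two events and that of Lemma 2 hold together with probability at least $1-3\delta$.

*Step 3: the truth is plausible.* With $\iota=0$, inequality (7) gives $a+b\ge(\mu+v)/2$, which is also true when $m=0$. Hence for all $h\in\mathcal H$,
$$P\big[|h-g|(1-4|g-\eta|)\big]=\alpha+\beta-4(a+b)\le|Ph-Pg|-2v.$$
Passing to empirical quantities costs $2\zeta+4\zeta$ on the left and, by (8), $2\zeta+8\zeta$ on the right. So $(g,\eta)$ is plausible.

The bound for $\psi_2$ extends by linearity to $\widehat f_{\rm imp}$, and it covers $g=G\circ g$. By Step 1,
$$R(\widehat f_{\rm imp})\le2\widehat R(g,\eta)+2|\widehat Pg-q|+17\zeta\le2R(g)+2|Pg-q|+21\zeta.$$
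The choice of $g$ adds at most $\zeta$. ∎

## F. Proof of Lemma 4

Let $\mathbb E_w$ denote expectation over independent instances with law $wP/\omega$. Put $e=|g-\eta|$ and
$$\varphi(x)=\mathbb E_w\big[K(x,x')-1+\eta(x')\,\big|\,x\big],\qquad\rho=(2g-1)\varphi+e.$$
Applying (1) in both orders gives $\eta-1\le\varphi\le\eta$. Hence $\rho\ge0$.

Next, $\mathbb E_w\rho=\mathbb E_w\Lambda(x,x')$, where
$$\Lambda(x,x')=(2g(x)-1)\big(K(x,x')-1+\eta(x')\big)+e(x).$$
If $g(x)=g(x')$, then $\Lambda(x,x')+\Lambda(x',x)=1$. If $g(x)=1$ and $g(x')=0$, this sum is $2(K(x,x')-\eta(x)+\eta(x'))\ge0$. Two independent copies of a binary variable agree with probability at least $1/2$, so $\mathbb E_w\rho\ge1/4$.

Since $g-p=(2g-1)|g-p|$ and $|g-p|\ge w$,
$$P[(g-p)\varphi]+P[|g-p|e]=P[|g-p|\rho]\ge P[w\rho]\ge\omega/4.$$
Finally,
$$\frac{M(g-p,w)}{2\omega}=P[(g-p)\varphi]+\big(\tfrac12-\mathbb E_w\eta\big)(Pg-Pp),$$
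and $|\frac12-\mathbb E_w\eta|\le\frac12$. ∎

## G. Proof of Theorem 3

If $\zeta>1$, the risk bound is trivial and the algorithm can stop at once. Assume $\zeta\le1$. Norms and inner products below are taken under $\widehat P$.

*Step 1: optimization.* Since $w^2\le w/4$,
$$\|c_p\|\le\frac{2\sqrt{\widehat Pw}}{\widehat Pw+2\zeta}+5\le\frac1{\sqrt{2\zeta}}+5\le\Gamma.$$
Each inner loop therefore starts with $\|z-r\|^2\le1/T$. Every replacement reduces this quantity by at least $2/T^2-1/T^2$. So each round uses at most $T+1$ oracle calls.

When the loop stops, $\langle z-p_{k+1},g-p_{k+1}\rangle\le1/T$ for all $g\in\mathcal H$. Consequently,
$$\|p_{k+1}-g\|^2\le\|z-g\|^2+\frac2T\le\|p_k-g\|^2-\frac{2\langle c_{p_k},g-p_k\rangle}{\Gamma\sqrt T}+\frac3T.$$
Summing over $k$ gives
$$\frac1T\sum_{k=1}^T\langle c_{p_k},g-p_k\rangle\le\frac{2\Gamma}{\sqrt T}\le\zeta.\tag{11}$$

*Step 2: from weights to risk.* Work on the event of Lemma 2. Fix $g\in\mathcal H$ and $p\in\operatorname{conv}\mathcal H$. Let $D=P|g-p|$ and $E=P[|g-p|\,|g-\eta|]\le R(g)$. By definition,
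$$\langle c_p,g-p\rangle=\frac{4\widehat M(g-p,w)}{\widehat\omega}+\widehat P[(g-p)(1-2p)]-4\sigma\widehat P(g-p).\tag{12}$$
If $h,h'$ are independent draws from a lottery with mean $p$, then
$$w=\mathbb E[h(1-h')],\qquad g-p=\mathbb E[g(1-h)-h(1-g)].$$
Lemma 2, bilinearity and Jensen's inequality give $\omega+\zeta\le\widehat\omega\le\omega+3\zeta$ and
$$|(\widehat M-M)(g-p,w)|\le\zeta\sqrt{2D\omega}+2\zeta^2.$$

Multiply Lemma 4 by $8\omega/\widehat\omega\le8$. Use $\omega^2/\widehat\omega\ge\omega-3\zeta$ and $\widehat\omega\ge\max(\zeta,2\sqrt{\omega\zeta})$. The first term of (12) is then at least
$$2\omega-8E-4|Pg-Pp|-2\sqrt{2D\zeta}-14\zeta.$$
This also holds if $\omega=0$, since then $M(g-p,w)=0$.

The identity $(g-p)(1-2p)=|g-p|-2w$ shows that the second term is at least $D-2\omega-4\zeta$. The third is at least $4|Pp-\pi_+|-4|Pg-\pi_+|-8\zeta$. Adding these bounds and using $|Pg-\pi_+|\le R(g)$, we obtain
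$$\langle c_p,g-p\rangle\ge D-8E-8R(g)-2\sqrt{2D\zeta}-26\zeta.$$

Now $R(p)=R(g)+D-2E$. In particular $D\le R(p)+R(g)$, and so
$$2\sqrt{2D\zeta}\le\frac{R(p)+R(g)}{17}+34\zeta.$$
It follows that
$$R(p)\le15R(g)+\frac{R(p)+R(g)}{17}+\langle c_p,g-p\rangle+60\zeta,$$
that is,
$$R(p)\le16R(g)+\tfrac{17}{16}\big(\langle c_p,g-p\rangle+60\zeta\big).$$
Average over $p=p_1,\dots,p_T$, apply (11), and take the infimum over $g$. ∎

## H. Proofs of Theorems 4 and 5

We first describe how to hide information inside a noise-free problem. Suppose that $\mathcal X$ consists of finitely many *cells*. Each cell is divided into *types* in rational proportions, and a type determines the score and the label. Replace each cell by $J$ equally likely atoms, where $J$ is a multiple of all denominators. Assign types to its atoms uniformly at random, in the exact proportions. Each assignment defines a noise-free problem.

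**Lemma 5.** *Averaged over assignments, the joint law of $n$ comparisons and one labeled test instance is within total variation distance $2(2n+1)^2/J$ of the law in which atom indices are uniform and independent of cells, types and outcomes.*

*Proof.* Cells and indices have the same law in both experiments. The $2n+1$ indices are distinct except with probability at most $(2n+1)^2/J$. Given distinct indices, types are sampled without replacement in one experiment and with replacement in the other. These two laws are within distance $(2n+1)^2/J$. ∎

Since $J$ may depend on $n$, it suffices to prove lower bounds for randomized learners that see only cells.

**Proof of Theorem 4(a).** Let $u=1/(2N-1)$. Take cells $C_1,\dots,C_N$ of mass $u$ each and a cell $C_+$ of mass $(1-u)/2$. Let $\mathcal H=\{C_+\cup C_l:l\le N\}$, which has VC dimension $1$. In problem $k$:

- $C_+$ is positive and has score $3$.
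- Half of $C_k$ is positive with score $2$, and half is negative with score $0$.
- All other cells are negative and have score $1$.

The prior is $1/2$. The cell $C_+$ beats all others, and every comparison among $C_1,\dots,C_N$ is a fair coin at the level of cells. Hence the data do not depend on $k$.

In problem $k$, the $k$th classifier has risk $u/2$ and every other has risk $3u/2$. Averaged over $k$, every lottery has risk $(3-2/N)\,\mathrm{OPT}$. Choose $N$ with $3-2/N>c$, set $\varepsilon=(3-2/N-c)u/4$, and apply Lemma 5 with $J$ large. ∎

**Proof of Theorem 4(b).** Take three atoms with masses $1/2,u,1/2-u$ and strictly decreasing scores. Let $\mathcal H=\{(1,0,0),(1,1,0)\}$. Consider
$$\eta_0=(1,0,0),\qquad\eta_1=(\theta,\theta,0),\qquad\theta=\frac1{1+2u}.$$
Both problems have prior $1/2$ and the same data distribution. Their optimal risks are $0$ and at most $u$. For every $f$,
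$$R_1(f)\ge R_1(\eta_0)-P|f-\eta_0|=2\theta u-R_0(f).$$
So in one of the problems $\mathbb ER(\widehat f)-c\,\mathrm{OPT}\ge(2\theta-c)u/2$, which is positive for small $u$.

For the second claim, take two atoms of mass $1/2$, with $K\equiv1/2$ and $\mathcal H=\{(1,0),(0,1)\}$. Both $\eta=(3/4,1/4)$ and $\eta=(1/4,3/4)$ are compatible with $K$ and have $\mathrm{OPT}=1/4$. The two risks of any classifier sum to $1$. ∎

**Proof of Theorem 4(c).** Let $u=\frac14\sqrt{d/n}$. Take a positive atom of score $3$ and a negative atom of score $0$, each of mass $1/2-u$. Add $d$ couples of small atoms, each atom of mass $u/d$. In each couple, choose one atom uniformly and independently to be positive with score $2$. The other is negative with score $1$. The $2^d$ possible labelings form $\mathcal H$, so its VC dimension is $d$ and $\mathrm{OPT}=0$.

A comparison can depend on the $j$th choice only if one instance is in the $j$th couple and the other is a small atom. This has probability at most $2(2u/d)(2u)=1/(2n)$. With probability at least $1/2$, no such pair is sampled. The $j$th choice is then independent of the data, and that couple contributes expected risk $u/d$. Summing over $j$ gives $\mathbb ER(\widehat f)\ge u/2$. ∎

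**Proof of Theorem 5.** Choose a rational $\theta\in(0,1/4]$, and put $u=\theta/(\theta^2+(1-\theta)^2)\in[\theta,2/5]$. Take cells $A,B$ of mass $u$ and $C_+,C_-$ of mass $1/2-u$. Let $\mathcal H=\{C_+\cup A,\ C_+\cup B\}$. The first problem has six types, listed by increasing score:

| Cell | $A$ | $C_-$ | $B$ | $A$ | $C_+$ | $B$ |
|---|---|---|---|---|---|---|
| Mass | $\theta u$ | $\frac12-u$ | $(1-\theta)u$ | $(1-\theta)u$ | $\frac12-u$ | $\theta u$ |
| Label | 0 | 0 | 0 | 1 | 1 | 1 |

The second problem exchanges $A$ and $B$. Both have prior $1/2$ and $\mathrm{OPT}=\nu:=2\theta u\le2u^2$, and $\nu\to0$ as $\theta\to0$.

In the first problem, an instance from $A$ beats an independent opponent with probability
$$\theta\cdot\frac{\theta u}2+(1-\theta)\Big(\frac12+\frac{(1-\theta)u}2\Big)=\frac12.$$
By symmetry the same holds for $B$. Exchanging $A$ and $B$ leaves the win probabilities of $C_\pm$ unchanged. At the level of cells, the two problems therefore have the same distribution of winners and the same distribution of losers.

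On $A\cup B$, the two cell-level confidences sum to $1$. So the two risks of any classifier that sees only cells sum to at least $2u$, and one problem has expected risk at least $u\ge\sqrt{\nu/2}>\frac23\sqrt\nu$. Pointwise data can be generated from $2n$ independent comparisons, so Lemma 5 with large $J$ completes the proof. ∎

**Making the Score Equal to the Confidence.** In any of the noise-free problems above, let
$$U(x)=P\{s<s(x)\}+\tfrac12P\{s=s(x)\},$$
and replace $\eta$ by $(1-\gamma)\eta+\gamma U$ for a small $\gamma>0$. The prior remains $1/2$, because $PU=1/2$. The new confidence is strictly increasing in $s$ on the finite support, so the same labeler now compares true confidences exactly. Every risk changes by at most $\gamma$.
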